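# Optimal learning of quantum states and unitaries of bounded gate complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao, Lewis, Kannan, Quek, Huang and Caro showed that the cost of learning a circuit of $G$ two-qubit gates is linear in $G$ up to logarithms. We determine its exact order. Learning an $n$-qubit state prepared by $G$ gates to trace distance $\epsilon$ takes $\Theta(\min\{2^n,G\log G\}/\epsilon^2)$ copies. Given queries to a $G$-gate unitary and its inverse, learning it to average-case error $\epsilon$ takes $\Theta(\min\{4^n,G\log G\}/\epsilon)$ queries, so Heisenberg scaling carries no dimensional penalty in this model. When controlled queries are also allowed, learning in diamond distance takes $(\sqrt{2^nG}+G)/\epsilon$ queries up to factors polynomial in $n$, for $G$ between a constant multiple of $n$ and $4^n$.

## I. Introduction

Tomography of an arbitrary pure state in dimension $d=2^n$ takes $\Theta(d/\epsilon^2)$ copies [2], and tomography of an arbitrary unitary takes $\Theta(d^2/\epsilon)$ queries [3]. Zhao et al. [1] proved that far less is needed if the unknown object is built from $G$ two-qubit gates. Their bounds leave three gaps:

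1. For states, the upper and lower bounds differ by a factor $\log^2(G/\epsilon)$.
2. For unitaries in average-case distance, they differ by roughly $\min\{1/\epsilon,\sqrt d\}$. Ref. [1] asks whether the scaling $1/\epsilon$ is attainable without a dimensional factor.
3. For unitaries in diamond distance, they differ by a factor exponential in $n$.

This leads to the question studied here.

> *What exactly does it cost to learn the output, or the action, of a circuit with $G$ gates?*

For states we answer it up to a universal constant, simultaneously in $n$, $G$, the accuracy and the confidence. Neither earlier bound is tight: the factor $\log(1/\epsilon)$ can be removed, and a factor $\log G$ is necessary.

For unitaries we work in the model of the average-case lower bound of [1], which allows inverse and controlled queries. In this model we close the second gap up to a constant and the third up to a polynomial in $n$. Our query algorithms use the inverse, whereas those of [1] do not. Inverses are known to matter for related tasks [4, 5], and we claim no new upper bound for forward queries alone.

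## II. Results

Let $n,G\ge2$. Write $\mathcal U_G$ for the $n$-qubit unitaries that are products of $G$ arbitrary two-qubit gates on arbitrary pairs of qubits, and let $\mathcal S_G=\mathcal U_G|0^n\rangle$. A *query* is one use of $U$, of $U^\dagger$, or of a controlled version of either. Computation is unrestricted. In the three theorems, $0<\epsilon\le10^{-3}$, $0<\delta\le1/3$, and all implied constants are universal. Set
$$h_s=\min\{2^n,G\log G\},\qquad h_u=\min\{4^n,G\log G\}.$$

| | State | Unitary (average-case) | Unitary (worst-case) |
|---|---|---|---|
| Upper bound in [1] | $O(G\log(G/\epsilon)/\epsilon^2)$ | $\tilde O(G\min\{1/\epsilon^2,\sqrt d/\epsilon\})$ | $\tilde O(dG/\epsilon)$ |
| Lower bound in [1] | $\Omega(G/(\epsilon^2\log(G/\epsilon)))$ | $\Omega(G/\epsilon)$ | $\Omega(\sqrt d/\epsilon)$ |
| This work | $\Theta(G\log G/\epsilon^2)$ | $\Theta(G\log G/\epsilon)$ | $n^{\pm O(1)}(\sqrt{dG}+G)/\epsilon$ |

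**Table I.** Costs at constant confidence, before they saturate at the cost of full tomography. The last column assumes $G\ge Cn$. The unitary upper bounds in the last row use inverse queries.

### A. Learning quantum states

**Theorem 1 (State learning).** *Learning a state in $\mathcal S_G$ to trace distance $\epsilon$ with probability $1-\delta$ takes*
$$\Theta\!\left(\frac{h_s+\log(1/\delta)}{\epsilon^2}\right)$$
*copies. Non-adaptive single-copy measurements attain this bound. If the learner may instead query a unitary in $\mathcal U_G$ that prepares the state, the cost is $\Theta((h_s+\log(1/\delta))/\epsilon)$ queries.*

The proof is in Appendix B. Combining the construction of [1] with the optimal tomography bound of [2] gives the lower bound $\Omega(G/\epsilon^2)$, and Theorem 1 exceeds that too. In particular, states with $O(2^n/n)$ gates are already as costly to learn as arbitrary pure states. The last statement extends the $\tilde\Theta(d/\epsilon)$ bound of [6] to bounded gate complexity.

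### B. Learning quantum unitaries

Let $d_\diamond(U,V)$ be the diamond norm of the difference of the two unitary channels.

**Theorem 2 (Worst-case unitary learning).** *There is a constant $C$ such that, for $Cn\le G\le4^n$, learning $U\in\mathcal U_G$ to error $\epsilon$ in $d_\diamond$ with probability $2/3$ requires $\Omega((\sqrt{2^nG/n}+G)/\epsilon)$ queries. It can be done with $n^{O(1)}(\sqrt{2^nG}+G)/\epsilon$ queries.*

The main step, in Appendix C.1, learns a member of any set of $M$ unitaries to constant operator-norm error with $\tilde O(\sqrt{d\log M}+\log M)$ queries. For diagonal sign matrices this is the oracle identification problem, solved by Kothari [7]. Our bound holds for unitaries with no common eigenbasis.

The average-case distance $d_{\rm avg}(U,V)$ is the root mean square of the trace distance between $U\psi$ and $V\psi$ over Haar-random $\psi$.

**Theorem 3 (Average-case unitary learning).** *Learning $U\in\mathcal U_G$ to error $\epsilon$ in $d_{\rm avg}$ with probability $1-\delta$ takes*
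$$\Theta\!\left(\frac{h_u+\log(1/\delta)}{\epsilon}\right)$$
*queries. The algorithm uses only $U$ and $U^\dagger$, without controls.*

The proof is in Appendices C.2 and C.3. The lower bound also improves that of [1] for forward queries.

## III. Discussion

A circuit has $\Theta(G)$ real parameters, yet its statistical cost is that of $\Theta(G\log G)$ parameters. The extra logarithm persists on $O(\log G)$ qubits, where the positions of the gates carry only $O(G\log\log G)$ bits. It comes from the rotation angles.

Heisenberg scaling is known for general unitaries [3], general states [6, 8], circuits of small Pauli dimension [9], and shallow circuits at very high precision [10]. Those bounds depend on the dimension or on structure beyond the gate count.

Our algorithms are not time-efficient, in line with the cryptographic hardness results of [1]. We have not optimized the polynomial in Theorem 2, and we do not treat mixed states or noisy circuits.

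## IV. Methods

### A. Sample complexity upper bounds

*State learning.* Ref. [1] applies hypothesis selection once, to a net of the whole class. We apply it repeatedly to nets of shrinking balls, following Le Cam's localization idea [11]. Each such net has logarithmic size $O(G\log G)$, whatever its scale. Covering bounds for polynomial images are developed in [12]. We derive the form we need from Warren's theorem [13], which was previously applied to circuits in [1, 14].

*Unitary learning.* Amplitude amplification [15] magnifies the error of the current estimate. The magnified state lies in the span of two $G$-gate states, so it is no harder to learn than the original. This gives a version of the bootstrap of [3] with no dimensional loss.

In diamond distance we must also find the few directions in which the estimate is bad. We amplify them by simulated stimulated emission, the mechanism behind optimal cloning [16]. We then locate them from the Jacobian of a convex denoiser, of the kind used in [17], which we analyze with Stein's identity [18].

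### B. Sample complexity lower bounds

We adapt the coin-weighing matrices of Lindström and Bshouty [19] to approximate any $2^k$ signs with $O(2^k/k)$ gates. This yields $e^{\Omega(G\log G)}$ separated states or unitaries in a linear space of dimension only $O(G\log G)$. We hide them in small rotations, as in [3], and count dimensions. A related dimension count appears in [10]. The diamond-distance bound uses the adversary method [20].

## Appendix A: Preliminaries

Logarithms are natural. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. If a step of an algorithm is impossible because an earlier step failed, the algorithm stops with an arbitrary output.

### 1. Distance metrics

For unit vectors, $d_{\rm tr}(\phi,\psi)=\|\phi\phi^\dagger-\psi\psi^\dagger\|_F/\sqrt2\le\|\phi-\psi\|$. If $e,w,w'$ are unit vectors with $w,w'\perp e$, comparing the off-diagonal blocks of the two projectors gives
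$$d_{\rm tr}(\cos\theta\,e+\sin\theta\,w,\ \cos\theta'e+\sin\theta'w')\ge\tfrac12\|\sin(2\theta)w-\sin(2\theta')w'\|.\tag{A1}$$
We also use the Haar integral
$$d_{\rm avg}(U,V)^2=\frac d{d+1}\left(1-\frac{|\operatorname{tr}U^\dagger V|^2}{d^2}\right).\tag{A2}$$
The bracket is the squared trace distance between the Choi states; see [1].

### 2. Covering nets and hypothesis selection

**Lemma 1 (Local covering).** *Let $\mathcal V$ lie in the union of the images of $L$ polynomial maps of degree at most $q\ge1$ from $\mathbb R^p$ to a Euclidean space. Suppose $\mathcal V$ also lies in a ball of radius $R$. For $0<r\le R$, it has an $r$-net $\mathcal N\subseteq\mathcal V$ with*
$$\log|\mathcal N|\le\log L+2p\log(160qR/r).$$

*Proof.* A maximal $r$-separated subset is an $r$-net, so it suffices to bound the size $M$ of an $r$-separated set inside one image. Put $u=(\log M)/p$. We may assume that $u\ge1$ and that the ball is centered at $0$.

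Lift each point $x$ to $(x,R)$. Two lifted points and the origin span a triangle of area at least $rR/2$, whose sides at the origin have length at most $\sqrt2R$. The angle at the origin is therefore at least $r/(2R)$. A uniformly random hyperplane through the origin separates the two points with probability at least $r/(2\pi R)$.

By a union bound, some $m=\lceil4\pi(R/r)\log M\rceil$ hyperplanes separate all pairs and contain none of the points. Here $p\le m\le14(R/r)pu$. Composing with the polynomial map gives $m$ polynomials of degree at most $q$ in $p$ variables with at least $M$ strict sign patterns. Warren's theorem [13] bounds the number of such patterns by $(4eqm/p)^p$. Hence $u\le\log(160qR/r)+\log u$, and $\log u\le u/2$ finishes the proof. ∎

**Lemma 2 (Hypothesis selection; [1, Proposition 1], based on [21]).** *Suppose one of $M$ known pure states is within trace distance $\eta$ of an unknown pure state. Random Clifford measurements on $O(\log(M/\delta)/\gamma^2)$ single copies suffice to select one within $3\eta+\gamma$, with probability $1-\delta$.*

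### 3. Short circuits for sign patterns

We use three synthesis facts [22]:

- A diagonal unitary on $j$ qubits costs $O(2^j)$ gates.
- Adding one control multiplies the gate count by at most a constant.
- A $Z$-rotation with $j$ controls costs $O(j)$ gates, given one spare qubit in an arbitrary state.

For a unitary $W$, define the Hermitian unitary
$$R(W)=|1\rangle\langle0|\otimes W+|0\rangle\langle1|\otimes W^\dagger.$$
Then $e^{i\alpha R(W)}$ is $e^{i\alpha X}\otimes I$ conjugated by controlled-$W$. Its gate count is thus at most a constant times that of $W$.

**Lemma 3.** *For $k\ge4$ and every $f:\{0,1\}^k\to\{\pm1\}$, some diagonal unitary $D_f$ on $k+1$ qubits consists of $O(2^k/k)$ gates and satisfies $|\langle x,0|D_f|x,0\rangle-f(x)|\le1/4$ for all $x$.*

*Proof.* Define a matrix $A$ with columns indexed by $b\in\{\pm1\}^m$ and rows indexed by pairs $(a,j)$, where $a\subseteq[m]$ and $j$ is an integer in $[0,|a|/4]$. With $a_j$ the set of the first $4j$ elements of $a$, put
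$$A_{(a,j),b}=\prod_{i\in a_j}\frac{1+b_i}2\prod_{i\in a\setminus a_j}b_i\ \in\{0,\pm1\}.$$
There are at least $\sum_a|a|/4=m2^m/8$ rows.

We claim that $A\theta$, for a suitable real vector $\theta$, matches any prescribed vector modulo $1$ to within $1/32$ in every entry. Write $\theta_b=2^{-m}\sum_{c\subseteq[m]}t_c\prod_{i\in c}b_i$. As a polynomial in $b$, row $(a,j)$ involves only the variables in $a$ and has top coefficient $16^{-j}$. Therefore
$$(A\theta)_{a,j}=16^{-j}t_a+(\text{a linear combination of the }t_c\text{ with }c\subsetneq a).$$
Choose the $t_a$ in order of increasing $|a|$, writing each in base $16$. The fractional part of $t_a$ settles row $(a,0)$ exactly. For $j=1,2,\dots$, the digit of weight $16^{j-1}$ shifts row $(a,j)$ by any desired multiple of $1/16$. It shifts the rows $(a,i)$ with $i<j$ by integers. This proves the claim.

Split $x=(u,v)$ into $\lfloor k/2\rfloor$ and $\lceil k/2\rceil$ bits. Take the least $m$ with $m2^m/8\ge2^{\lfloor k/2\rfloor}$, so that $2^m=O(2^{k/2}/k)$. Assign a different row to each $u$. For each $v$, choose $\theta(v)$ such that
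$$|e^{2\pi i(A\theta(v))_u}-f(u,v)|\le\pi/16\quad\text{for all }u.$$

Let $z$ be the last qubit. For each $b$ and each $\sigma=\pm1$, flip $z$ if $A_{u,b}=\sigma$, apply the phase $e^{2\pi i\sigma z\theta_b(v)}$, and undo the flip. The flip is a diagonal unitary on $(u,z)$ conjugated by a Hadamard gate, and the phase is diagonal on $(v,z)$. So each of these $2^{m+1}$ steps is diagonal and costs $O(2^{k/2})$ gates. On inputs with $z=0$ their total phase is $e^{2\pi i(A\theta(v))_u}$. ∎

### 4. Tools for lower bounds

In the next two lemmas, $c>0$ is fixed and $p$ is sufficiently large in terms of $c$.

**Lemma 4 (Dimension count).** *Suppose $M\ge e^{cp}$ unit vectors lie within distance $1/10$ of a subspace of dimension at most $\binom{J+p}p$. If a measurement identifies each of them with probability $2/3$, then $J=\Omega(p)$.*

*Proof.* The normalized projections onto the subspace are within trace distance $1/10$ of the vectors, so each is identified with probability at least $1/2$. These success probabilities sum to at most the dimension of the subspace. Thus
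$$e^{cp}/2\le\binom{J+p}p\le e^{p\,g(J/p)},\qquad g(x)=(1+x)\log(1+x)-x\log x.$$
Since $g(x)\to0$ as $x\to0$, the ratio $J/p$ is bounded below. ∎

**Lemma 5 (Small rotations).** *Let $M\ge e^{cp}$ Hermitian unitaries $R_x$ lie in a complex linear space of dimension $p$, and let $\alpha>0$. Identifying $x$ with probability $2/3$ takes $\Omega(p/\alpha)$ queries to $e^{i\alpha R_x}$.*

*Proof.* Purify a $T$-query algorithm. Since $e^{\pm i\alpha R}=\cos\alpha\,I\pm i\sin\alpha\,R$, every query is a fixed contraction plus a term linear in $R_x$ of norm at most $\alpha$. The final vector is a polynomial in the $p$ coordinates of $R_x$. Its part of degree $j$ has norm at most $\binom Tj\alpha^j\le(e\alpha T/j)^j$.

Discarding all degrees above $J=\lceil2e\alpha T\rceil+4$ changes the vector by at most $1/16$. What remains lies in the span of $\binom{J+p}p$ fixed coefficient vectors. Apply Lemma 4. ∎

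**Lemma 6 (Confidence).** *The tasks of Theorems 1 and 3 require $\Omega(\log(1/\delta)/\epsilon^2)$ copies in the copy model and $\Omega(\log(1/\delta)/\epsilon)$ queries in the query model.*

*Proof.* A learner distinguishes two single-qubit states at distance $3\epsilon$. With $N$ copies, Helstrom's bound forces $(1-9\epsilon^2)^N\le4\delta(1-\delta)$, as in [1].

For queries we follow [23]. Run a $T$-query learner on $e^{i\theta X}\otimes I$. Let $P(\theta)$ be the probability that its output would be a valid answer for $\theta=0$. This is a trigonometric polynomial of degree at most $2T$. It satisfies $P(0)\ge1-\delta$, and $0\le P(\theta)\le\delta$ whenever $|\sin\theta|>3\epsilon$.

The Remez inequality [24] says that a trigonometric polynomial of degree $m$, bounded by $1$ outside a subset of a period of measure $s\le\pi/2$, is bounded everywhere by $e^{O(ms)}$. Hence $(1-\delta)/\delta\le e^{O(T\epsilon)}$. ∎

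By Lemma 6, the remaining lower bounds need only be proved for success probability $2/3$, and for $h_s$ or $h_u$ above a large constant.

## Appendix B: Learning quantum states

### 1. Sample complexity upper bound

Let $\mathcal K\supseteq\mathcal S_G$ consist of all unit vectors $a\phi+b\psi$ with $\phi,\psi\in\mathcal S_G$ and $a,b\in\mathbb C$.

**Proposition 1.** *For $\epsilon,\delta\in(0,1/2)$, a state $\chi\in\mathcal K$ can be learned to trace distance $\epsilon$ with probability $1-\delta$ from $O((h_s+\log(1/\delta))/\epsilon^2)$ non-adaptive single-copy measurements.*

*Proof.* We first find a set $\mathcal K'$ with two properties:

1. It contains a state within $\epsilon/24$ of $\chi$.
2. For every $r$, its intersection with any trace-distance ball of radius $2r$ has an $(r/24)$-net of logarithmic size $O(h_s)$.

If $2^n\le G\log G$, take all pure states. Lemma 1 applies to $\xi\mapsto\xi\xi^\dagger$ with $L=1$, $p=2^{n+1}$ and $q=2$.

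Otherwise $h_s=G\log G$. If $n\le4G$, take $\mathcal K'=\mathcal K$. Once the gate positions of both circuits are fixed, the projector onto $a\phi+b\psi$ is a polynomial in the real and imaginary parts of $a$, $b$ and the gate entries. Lemma 1 applies with $L\le(4G)^{4G}$, $p=64G+4$ and $q=2G+2$.

If $n>4G$, we use the support-finding step of [1]. The two circuits defining $\chi$ touch a set $A$ of at most $4G$ qubits. Put $\gamma=\epsilon/48$ and measure $N_0=\lceil\gamma^{-2}\log(2^{4G+1}/\delta)\rceil$ copies in the computational basis. Let $\hat A\subseteq A$ be the set of qubits that ever show $1$.

For $A'\subseteq A$, let $\Lambda_{A'}$ project all qubits outside $A'$ onto $|0\rangle$. A fixed set with $\|\chi-\Lambda_{A'}\chi\|>\gamma$ equals $\hat A$ with probability at most $e^{-\gamma^2N_0}$. Hence $\|\chi-\Lambda_{\hat A}\chi\|\le\gamma$ with probability at least $1-\delta/2$.

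Choose any $B\supseteq\hat A$ of size $4G$, and define $\mathcal K'$ like $\mathcal K$ with all gates inside $B$. Property 2 holds as before. Some permutation of the qubits fixes $\hat A$ pointwise and maps $A$ into $B$. It fixes $\Lambda_{\hat A}\chi$, so it moves $\chi$ by at most $2\gamma$, to a member of $\mathcal K'$. This gives property 1.

Now let $t=\lceil\log_2(1/\epsilon)\rceil$ and start from any pure state. At stage $j=0,\dots,t-1$, suppose the estimate is within $r=2^{-j}>\epsilon$ of $\chi$. The net of property 2 around this estimate contains a state within $r/12$ of $\chi$. Apply Lemma 2 to fresh copies, with accuracy $r/4$ and failure probability $\delta2^{j-t-1}$. The new estimate is within $r/2$.

The stages fail with total probability at most $\delta/2$, and they use
$$\sum_{j<t}O\big(4^j(h_s+t-j+\log(1/\delta))\big)=O\big((h_s+\log(1/\delta))/\epsilon^2\big)$$
copies. Only the classical processing depends on earlier outcomes. ∎

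If $\chi\in\mathcal S_G$, moving the output to a nearest point of $\mathcal S_G$ at most doubles the error and yields a $G$-gate circuit.

### 2. Query complexity upper bound

Write $S_\psi=2\psi\psi^\dagger-I$ and $T_{\phi,k}(\psi)=(S_\psi S_\phi)^k\phi$.

**Lemma 7 (Bootstrap).** *Let $\mathcal V$ be a compact set of pure states, and let $h\ge1$. Suppose that $\mathcal V$, and every set $T_{\phi,k}(\mathcal V)$ with $\phi\in\mathcal V$, can be learned to error $1/32$ from $O(h+\log(1/\delta))$ copies, for every failure probability $\delta$. Then $\psi\in\mathcal V$ can be learned to error $\epsilon$, with output in $\mathcal V$, from $O((h+\log(1/\delta))/\epsilon)$ uses of a unitary preparing $\psi$ and of its inverse.*

*Proof.* Fix $\phi$. For $v=\theta w$, with $\theta\ge0$ and $w\perp\phi$ a unit vector, put $E(v)=\cos\theta\,\phi+\sin\theta\,w$. If $\|v\|,\|v'\|\le1/2$, then
$$\tfrac12\|v-v'\|\le d_{\rm tr}(E(v),E(v'))\le\|v-v'\|.\tag{B1}$$
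To see this, use the identity $\|aw-a'w'\|^2=(a-a')^2+aa'\|w-w'\|^2$ for real $a,a'$. The lower bound follows from (A1), because $\frac12\sin2\theta$ has derivative at least $1/2$ on $[0,1/2]$. The upper bound follows from
$$\|E(v)-E(v')\|^2=2-2\cos(\theta-\theta')+\sin\theta\sin\theta'\|w-w'\|^2.$$

Suppose we know $\phi\in\mathcal V$ within $1/(8k)$ of $\psi$. For $k=1$, the learner for $\mathcal V$ supplies one. Up to phase, every state $\psi'$ within $1/(8k)$ of $\phi$ equals $E(v')$ with $\|v'\|\le1/(4k)$. The product of the two reflections rotates by $2\|v'\|$, so $T_{\phi,k}(\psi')=E(2kv')$. By (B1),
$$d_{\rm tr}(T_{\phi,k}(\psi),T_{\phi,k}(\psi'))\ge k\,d_{\rm tr}(\psi,\psi').$$

Learn $T_{\phi,k}(\psi)$ to error $1/32$, at a cost of $2k$ uses per copy. Choose $\psi'\in\mathcal V$ within $1/(8k)$ of $\phi$ whose image is within $1/32$ of the estimate. The state $\psi$ qualifies, so such a choice exists. Any such choice is within $1/(16k)$ of $\psi$.

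Run this for $k=2^j$, $0\le j<t=\lceil\log_2(1/\epsilon)\rceil$, with failure probabilities $\delta2^{j-t-1}$. Allow failure probability $\delta/2$ for the initial estimate. The cost is $\sum_{j<t}O(2^j(h+t-j+\log(1/\delta)))$, as claimed. ∎

For $\phi\in\mathcal S_G$ we have $T_{\phi,k}(\mathcal S_G)\subseteq\mathcal K$. Proposition 1 and Lemma 7 therefore give the query upper bound of Theorem 1.

### 3. Lower bounds

Let $C_0$ be a large constant. Take the largest $k\le n-2$ with $C_02^k/k\le G$, and put $\kappa=2^k$. Either $k=n-2$ or $2^{k+1}>G(k+1)/C_0$, so $\kappa=\Omega(h_s)$.

By Hoeffding's inequality, a Hamming ball of radius $\kappa/4$ contains at most an $e^{-\kappa/8}$ fraction of $\{\pm1\}^\kappa$. A greedy choice thus gives at least $e^{\kappa/8}$ functions $f$, any two of which differ on at least a quarter of the inputs. With $H$ the Hadamard gate, set
$$W_f=D_f(H^{\otimes k}\otimes I),\qquad U_f=e^{i\alpha R(W_f)},\qquad\alpha=5\epsilon.$$
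Extended by the identity, $U_f$ belongs to $\mathcal U_G$ by Lemma 3. It prepares
$$\psi_f=\cos\alpha\,|0\rangle|0^{k+1}\rangle+i\sin\alpha\,|1\rangle W_f|0^{k+1}\rangle.$$

The vector $W_f|0^{k+1}\rangle$ is within $1/4$ of $\kappa^{-1/2}\sum_xf(x)|x,0\rangle$, so two such vectors are at distance at least $1/2$. By (A1), $d_{\rm tr}(\psi_f,\psi_g)\ge\frac14\sin(10\epsilon)>2\epsilon$. A learner therefore identifies $f$.

*Copies.* The vectors $W_f|0^{k+1}\rangle$ lie in a common space of dimension $\kappa$. In $\psi_f^{\otimes N}$, the number of copies whose first qubit is $1$ has mean at most $N\alpha^2$. It exceeds $J=\lfloor100N\alpha^2\rfloor$ with probability at most $1/100$. Thus $\psi_f^{\otimes N}$ is within $1/10$ of a fixed subspace isomorphic to $\bigoplus_{j\le J}\mathrm{Sym}^j(\mathbb C^\kappa)$, which has dimension $\binom{J+\kappa}\kappa$. Lemma 4 gives $N=\Omega(\kappa/\epsilon^2)$.

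*Queries.* Since $D_f$ is diagonal, the operators $R(W_f)$ lie in a linear space of dimension $4\kappa$. Lemma 5 gives $\Omega(\kappa/\epsilon)$ queries.

Together with Lemma 6, this completes the proof of Theorem 1. ∎

## Appendix C: Learning quantum unitaries

### 1. Worst-case learning

A block-encoding of a contraction is a unitary containing it as a specified block. Known contractions can be block-encoded without queries. Block-encodings can be combined to encode products, averages and adjoints. If $H$ is Hermitian and $H/\Lambda$ is block-encoded, then $e^{-itH}$ can be implemented to error $\nu$ with $O(\Lambda t+\log(1/\nu))$ controlled uses of the encoding and its inverse [25].

We write $\mathcal{CN}(0,\Sigma)$ for the circular complex Gaussian distribution with covariance $\Sigma$.

#### a. Sampling and locating the error

**Lemma 8 (Sampling).** *Let $0\preceq B\preceq I$ be a block-encoded operator on $\mathbb C^D$. Suppose $\beta\ge1$, $1\le K\le D$ and $\operatorname{tr}\sinh^2(\beta B)\le K$. Then $\mathcal{CN}(0,I+\sinh^2(\beta B))$ can be sampled to total variation error $\nu$ with $O(\beta\sqrt{DK}\log(2\beta D/\nu))$ uses of the encoding.*

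*Proof.* Take bosonic modes $a_1,\dots,a_D,b_1,\dots,b_D$, and define
$$L=\sum_{i,j}B_{ij}a_i^\dagger b_j^\dagger,\qquad\Omega(t)=e^{t(L-L^\dagger)}|\mathrm{vac}\rangle.$$
Use an eigenbasis of $B$ for the $a$ modes and its complex conjugate for the $b$ modes. Then $\Omega(t)$ is a product of two-mode squeezed vacua
$$\frac1{\cosh(t\lambda)}\sum_{l\ge0}\tanh^l(t\lambda)\,|l,l\rangle,$$
one for each eigenvalue $\lambda$ of $B$. Each $a$ eigenmode is thermal with mean occupation $\sinh^2(t\lambda)$. Heterodyne measurement of the $a$ modes of $\Omega(\beta)$ therefore has the required distribution. It remains to approximate this state in finite dimension.

For $t\le\beta$, the number $N$ of pairs is a sum of independent geometric variables whose means $\mu_i$ sum to at most $K$. Hence
$$\mathbb E\Big(1+\frac1{2K}\Big)^N=\prod_i\Big(1-\frac{\mu_i}{2K}\Big)^{-1}\le2,\qquad\Pr[N>K']\le2e^{-K'/(3K)}.$$
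Let $\Gamma$ project onto the states with at most $K'$ bosons of each kind, and put $\Lambda=\sqrt{(K'+1)(K'+D)}$.

Factor $L=X(I\otimes B)Y$, where $X=\sum_ia_i^\dagger\otimes\langle i|$ and $Y=\sum_jb_j^\dagger\otimes|j\rangle$. In terms of the number operators, $XX^\dagger=N_a$ and $Y^\dagger Y=N_b+D$. This has two consequences:

- On the sector with $K'$ pairs, $L$ has norm at most $\Lambda$.
- The known finite-rank operators $\Gamma X$ and $Y\Gamma$ have norms at most $\sqrt{K'}$ and $\sqrt{K'+D}$. So one use of the encoding of $B$ block-encodes $\Gamma L\Gamma/\Lambda$.

Let $\Omega_{K'+1}$ be the component with $K'+1$ pairs. Then
$$\frac{d}{dt}\Gamma\Omega=\Gamma(L-L^\dagger)\Gamma\Omega-L^\dagger\Omega_{K'+1}.$$
By Duhamel's formula, evolving the vacuum for time $\beta$ under the Hamiltonian $i\Gamma(L-L^\dagger)\Gamma$ gives a vector within $(1+\beta\Lambda)\sqrt2\,e^{-K'/(6K)}$ of $\Omega(\beta)$. Some $K'=O(K\log(2\beta D/\nu))$ makes this at most $\nu/2$. Simulating the evolution to error $\nu/2$ costs $O(\beta\Lambda+\log(1/\nu))$ uses. ∎

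**Lemma 9 (Locating).** *Let $S_1,\dots,S_M\subseteq\mathbb C^D$ be known subspaces of dimension at most $s$. Let $1\le K\le D$ and $h\ge\log(4MD)$. Suppose $\Sigma=\Sigma_1+\Sigma_2$ has trace at most $K$, both summands are positive semidefinite, and the range of $\Sigma_1$ lies in some $S_i$. From $m$ independent samples of $\mathcal{CN}(0,I+\Sigma)$ one can compute a projector $\Pi$ with*
$$\mathbb E\operatorname{rank}\Pi\le6K,\qquad\mathbb E\operatorname{tr}((I-\Pi)\Sigma)\le\operatorname{tr}\Sigma_2+9\sqrt{K(s+h/m)}.$$

*Proof.* We prove the analogue in $\mathbb R^D$, assuming $h\ge\log(2MD)$ and obtaining the rank bound $3K$. The complex statement follows by multiplying the samples by $\sqrt2$, applying the real statement with parameters $2D,2K,2s$, and taking the complex span of the resulting subspace.

Stack the samples as $Y=X+Z\in\mathbb R^{Dm}$, with $X=X_1+X_2$. Here $X_1,X_2,Z$ are independent centered Gaussians with covariances $I_m\otimes\Sigma_1$, $I_m\otimes\Sigma_2$ and $I$. Let $P_i$ project onto $S_i^{\oplus m}$. Define the closed convex set
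$$\mathcal B=\{y:\|P_iy\|\le\lambda\text{ for all }i\},\qquad\lambda=2\sqrt{ms}+4\sqrt h.$$

Let $F$ be the nearest-point map onto $\mathcal B$. It is $1$-Lipschitz and is the gradient of a convex function. Its Jacobian $J$ at $Y$ therefore almost surely exists, is symmetric, and satisfies $0\preceq J\preceq I$. Let $H$ be the average of the $m$ diagonal $D\times D$ blocks of $I-J$. We output the spectral projector $\Pi$ of $H$ for the interval $[1/2,1]$. Thus
$$\operatorname{rank}\Pi\le2\operatorname{tr}H,\qquad I-\Pi\preceq2(I-H).$$

Gaussian integration by parts in $X_1$ gives
$$m\,\mathbb E\operatorname{tr}((I-H)\Sigma_1)=\mathbb E\langle X_1,F(Y)\rangle\le\lambda\,\mathbb E\|X_1\|\le\lambda\sqrt{mK}.$$
The first inequality uses $X_1=P_iX_1$ for some $i$, together with $F(Y)\in\mathcal B$. Since $2\lambda\sqrt{K/m}\le9\sqrt{K(s+h/m)}$, the second claim follows.

For the rank, put $w=Y-F(Y)$. Integration by parts in $Z$ gives $m\,\mathbb E\operatorname{tr}H=\mathbb E\langle Z,w\rangle$. If $2Z\in\mathcal B$, the nearest-point property gives $\langle w,2Z-F(Y)\rangle\le0$. This rearranges to
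$$\langle Z,w\rangle\le\langle X,w\rangle-\|w\|^2\le\|X\|^2/4.$$

By Gaussian concentration, $\Pr[2Z\notin\mathcal B]\le Me^{-2h}\le1/(4D^2)$. Always $\|w\|\le\|Y\|$, and every centered Gaussian vector $g$ satisfies $\mathbb E\|g\|^4\le3(\mathbb E\|g\|^2)^2$. By Cauchy–Schwarz, the event $2Z\notin\mathcal B$ contributes at most
$$\frac1{2D}\sqrt{3\cdot mD\cdot2mD}<\frac54m.$$
Hence $\mathbb E\operatorname{tr}H\le K/4+5/4\le3K/2$. ∎

#### b. Finite classes

**Proposition 2.** *Let $\mathcal C$ be a known set of $M$ unitaries in dimension $d=2^n$, and let $h\ge\log(4Md)$. With $(\sqrt{dh}+h)\operatorname{polylog}(dh)$ queries to $U\in\mathcal C$, one can find $V\in\mathcal C$ with $\|U-V\|\le1/64$, with probability at least $0.9$.*

*Proof.* Set
$$\eta=\frac1{128(n+1)},\qquad b=\lceil4\eta^{-2}\log(3d)\rceil,\qquad\zeta=\frac\eta{400b}.$$
We describe a procedure that takes a projector $P$ of rank $D\ge1$. With probability at least $1-\eta$, it returns $V\in\mathcal C$ and a projector $Q\preceq P$ such that
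$$\operatorname{rank}Q\ge D/2,\qquad\|(U-V)Q\|\le\eta.$$
This suffices. Start from $P=I$ and repeat on $P-Q$. After at most $n+1$ calls we have $I=\sum_iQ_i$ and $\|U-\sum_iV_iQ_i\|\le1/128$. Output the member of $\mathcal C$ nearest to $\sum_iV_iQ_i$.

For the procedure, put $K=\min\{h,\zeta D\}$ and $s=\zeta^2K$.

*Step 1: reduce the Frobenius error.* Let $\Phi$ be maximally entangled between the range of $P$ and a reference system. For $W\in\mathcal C$, put
$$\psi_W=(|0\rangle\Phi+|1\rangle(W\otimes I)\Phi)/\sqrt2.$$
One controlled query prepares $\psi_U$. By (A1), $d_{\rm tr}(\psi_U,\psi_V)\ge\|(U-V)P\|_F/(2\sqrt D)$.

Lemma 2 verifies the hypothesis of Lemma 7 for this finite class. Apply Lemma 7 with error $\sqrt{s/(bD)}$ and failure probability $\eta/2$. We obtain $V\in\mathcal C$ such that
$$B=\tfrac14P(U-V)^\dagger(U-V)P\quad\text{satisfies}\quad\operatorname{tr}B\le s/b.$$
Note that $0\preceq B\preceq I$ and that two queries block-encode $B$. If $K<1$, then $\|(U-V)P\|\le2\zeta\le\eta$, and we return $Q=P$. Assume from now on that $K\ge1$.

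*Step 2: remove the bad directions.* Working in the range of $P$, we construct projectors $P=Q_1\succeq Q_2\succeq\dots\succeq Q_b$. Put $B_\beta=Q_\beta BQ_\beta$ and $\Sigma^{(\beta)}=\sinh^2(\beta B_\beta)$. We maintain
$$\operatorname{tr}\Sigma^{(\beta)}\le K.\tag{C1}$$
This holds for $\beta=1$, because $\sinh^2x\le2x$ on $[0,1]$.

Suppose (C1) holds for some $\beta<b$. Since $\operatorname{tr}(\beta B_\beta)\le s$, at most $s$ eigenvalues of $\beta B_\beta$ exceed $1$. The other eigenvalues contribute at most $2s$ to $\operatorname{tr}\Sigma^{(\beta)}$.

For each $W\in\mathcal C$, form $\beta B_\beta$ with $W$ in place of $U$, and take its spectral subspace for the eigenvalues above $1$. Keep those subspaces whose dimension is at most $s$. This known list contains the true subspace, so Lemma 9 applies.

Draw $m=\lceil h/s\rceil$ samples using Lemma 8, and regard them as exact for now. We obtain $\Pi$ with
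$$\mathbb E\operatorname{rank}\Pi\le6\zeta D,\qquad\mathbb E\operatorname{tr}((I-\Pi)\Sigma^{(\beta)})\le2s+9\sqrt{2Ks}\le15\zeta K.$$
Let $Q_{\beta+1}$ project onto $\operatorname{ran}Q_\beta\cap\ker\Pi$. Apply Jensen's inequality to the convex function $\sinh^2$ in an eigenbasis of $B_{\beta+1}$ on $\operatorname{ran}Q_{\beta+1}$, and then Markov's inequality. Except with probability $150\zeta$,
$$\operatorname{tr}\sinh^2(\beta B_{\beta+1})\le\operatorname{tr}(Q_{\beta+1}\Sigma^{(\beta)})\le\operatorname{tr}((I-\Pi)\Sigma^{(\beta)})\le K/10.$$
For $\beta\ge1$ and $0<x\le1$,
$$\frac{\sinh((\beta+1)x)}{\sinh(\beta x)}=\cosh x+\coth(\beta x)\sinh x\le2\cosh1<\sqrt{10}.$$
Hence (C1) holds for $\beta+1$.

Return $Q=Q_b$. By (C1), $\sinh^2(b\|B_b\|)\le d$, so
$$\|(U-V)Q\|^2=4\|B_b\|\le4\log(3d)/b\le\eta^2.$$

*Failure probability.* Stop the process at the first violation of (C1). A violation occurs with probability at most $150b\zeta$. The expected total loss of rank is at most $6b\zeta D$, so the loss exceeds $D/2$ with probability at most $12b\zeta$. Generating each sample to error $\zeta/m$ adds at most $b\zeta$. Including Step 1, the total is at most $163b\zeta+\eta/2<\eta$.

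*Cost.* Both $b$ and $1/\zeta$ are polynomial in $n$. Up to factors $\operatorname{polylog}(dh)$, Step 1 costs $h\sqrt{D/K}$, and Step 2 costs $(h/K)\sqrt{DK}$, which is the same quantity. Finally,
$$h\sqrt{D/K}\le\sqrt{dh}+h/\sqrt\zeta.\qquad∎$$

#### c. Upper bound of Theorem 2

Suppose we know $V\in\mathcal U_G$ with $\|U-V\|\le1/(4k)$. Put $\nu=d^{-c}$ for a constant $c$. The set of $W\in\mathcal U_G$ with $\|W-V\|\le1/(4k)$ lies in a Frobenius ball of radius $\sqrt d/k$. Apply Lemma 1 with $L\le n^{2G}$, $p=32G$ and $q=G$. Since $G\le4^n$, the set has a $(\nu/k)$-net $\mathcal N$ in Frobenius norm, and hence in operator norm, of logarithmic size $O(cGn)$.

The unitary $Z=(UV^\dagger)^k$ is within $\nu$ of a member of $\mathcal C=\{(WV^\dagger)^k:W\in\mathcal N\}$. Run Proposition 2 for $\mathcal C$ on the oracle $Z$. It makes $T=n^{O(1)}(\sqrt{dG}+G)$ calls, each costing $k$ queries. Since $T$ is polynomial in $d$ and $c$, we can fix $c$ so that $T\nu\le1/64$.

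Replacing the oracle by the nearby member of $\mathcal C$ changes the output distribution by at most $T\nu$. So with probability at least $0.8$, the output is within $1/32$ of $Z$. Repeat $O(\log(1/\delta'))$ times, and choose an output that is within $1/16$ of more than half of the outputs. With probability $1-\delta'$, this gives $W\in\mathcal N$ with $\|(WV^\dagger)^k-Z\|\le3/32$.

Put $X=UV^\dagger$ and $Y=WV^\dagger$. Both are within $1/(4k)$ of $I$. In the expansion
$$X^k-Y^k=\sum_{i=0}^{k-1}X^i(X-Y)Y^{k-1-i},$$
each term is therefore within $\|X-Y\|/4$ of $X-Y$. Hence $\|X^k-Y^k\|\ge\frac{3k}4\|X-Y\|$, and $\|U-W\|\le1/(8k)$.

To obtain the first estimate, run the same procedure with $k=1$, $V=I$ and a $\nu$-net of all of $\mathcal U_G$, with failure probability $1/6$. Then use $k=2^j$ for $0\le j<t=\lceil\log_2(1/\epsilon)\rceil$, with $\delta'=2^{j-t}/6$. The total cost is $O(T\sum_{j<t}2^j(t-j+1))=O(T/\epsilon)$. The final estimate satisfies $d_\diamond(U,V)\le2\|U-V\|\le\epsilon$. ∎

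#### d. Lower bound of Theorem 2

Since $d_{\rm avg}\le d_\diamond$, the term $G/\epsilon$ follows from Theorem 3, which is proved below. This term dominates if $G\ge d$, so assume $G<d$.

Let $t$ be the largest power of two not exceeding $G/(Cn)$. Divide the basis states of $n-2$ qubits into $t$ blocks of size $\ell=2^{n-2}/t\ge2$. Let $x$ mark one basis state in each block, and let $\Pi_x$ project onto the marked states. With $Z$ now the Pauli matrix, put
$$U_x=\exp(2i\epsilon\,\Pi_x\otimes Z)\otimes I.$$
This is a product of $t$ multiply controlled rotations, so it lies in $\mathcal U_G$ when $C$ is large. For $i\in x\setminus y$, the input $|i\rangle|+\rangle|0\rangle$ shows that $d_\diamond(U_x,U_y)\ge2\sin2\epsilon>2\epsilon$. A learner therefore identifies $x$.

Let $\Psi_x$ be the purified state of the learner. Let $\Psi_{x,i}$ be its component with index $i$ in the query register. Consider $\sum\langle\Psi_x|\Psi_y\rangle$ over the ordered pairs $(x,y)$ that differ in exactly one block. This sum starts at $\ell^tt(\ell-1)$. For the learner to succeed, its final modulus must be at most $2\sqrt2/3$ times that value.

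One query changes a term by at most $2\epsilon\sum_{i\in x\triangle y}\|\Psi_{x,i}\|\|\Psi_{y,i}\|$. Among the triples $(x,y,i)$ with $i\in x\setminus y$, each pair $(x,i)$ occurs at most $\ell-1$ times, and each pair $(y,i)$ at most once. By symmetry and Cauchy–Schwarz, one query changes the sum by at most $4\epsilon\ell^t\sqrt{\ell-1}$. The number of queries is therefore
$$\Omega(t\sqrt\ell/\epsilon)=\Omega(\sqrt{dG/n}/\epsilon).\qquad∎$$

### 2. Average-case query complexity upper bound

Let $E$ prepare $n$ Bell pairs, using one gate per pair. In $E^\dagger(U\otimes I)E$, these gates cancel on every pair that $U$ does not touch. The product is therefore a circuit of at most $5G$ gates on $2n$ qubits. Applying it costs one use of $U$, and applying its inverse costs one use of $U^\dagger$. The state it prepares is the Choi state of $U$, rotated by the known unitary $E^\dagger$.

By Appendix B.2, this state can be learned to error $\epsilon/2$ with $O((h_u+\log(1/\delta))/\epsilon)$ uncontrolled queries. Output the member of $\mathcal U_G$ whose rotated Choi state is nearest to the estimate. By (A2), its error is at most $\epsilon$. ∎

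### 3. Average-case query complexity lower bound

Write $\|\cdot\|_2$ for the Frobenius norm normalized so that unitaries have norm $1$.

**Lemma 10 (Packing).** *For $\kappa=2^k\ge16$, there are at least $e^{\kappa^2/16}$ unitaries on $k+2$ qubits, each consisting of $O(\kappa^2/k)$ gates, with pairwise $\|\cdot\|_2$-distances at least $1/100$.*

*Proof.* Put $\tau=1/10$, and choose $\theta\in(0,\pi/2)$ with $\sin\theta=\tau/\sqrt\kappa$. Let $F=(f_s)_{s\in\{0,1\}^k}$ be any family of sign functions on $\{0,1\}^k$. Define $R_s=R((X^s\otimes I)D_{f_s})$, where $X^s|x\rangle=|x\oplus s\rangle$. For signs $\xi_s$, consider the product, in a fixed order,
$$W=\prod_se^{i\theta\xi_sR_s}=\cos^\kappa\theta\;I+i\cos^{\kappa-1}\theta\,\sin\theta\sum_s\xi_sR_s+\Delta.$$
Here $\Delta$ collects the terms of degree at least two in $\xi$. Each of the $\kappa$ factors costs $O(\kappa/k+k)=O(\kappa/k)$ gates.

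For uniformly random $\xi$, distinct monomials in $\xi$ are orthogonal. Every product of the $R_s$ is unitary. Therefore
$$\mathbb E\|\Delta\|_2^2=\Pr[\mathrm{Bin}(\kappa,\sin^2\theta)\ge2]\le\tau^4/2.$$
For each $F$, fix signs with $\|\Delta\|_2\le\tau^2/\sqrt2$, and call the resulting unitary $W_F$.

Associate to $F$ the sign array $(\xi_sf_s(x))_{s,x}$. Each array arises from at most $2^\kappa$ families, so at least $2^{\kappa^2-\kappa}$ arrays occur. As in Appendix B.3, we can greedily select at least $2^{-\kappa}e^{\kappa^2/8}\ge e^{\kappa^2/16}$ of them that differ pairwise in at least $\kappa^2/4$ positions. Keep one family for each selected array.

The entry of $\sum_{s'}\xi_{s'}R_{s'}$ in row $(1,x\oplus s,0)$ and column $(0,x,0)$ is within $1/4$ of $\xi_sf_s(x)$. For two selected families, these sums thus differ by at least $\kappa-2(\kappa/4)=\kappa/2$ in Frobenius norm. The dimension is $4\kappa$, and $\cos^{\kappa-1}\theta\ge1-\tau^2/2$. Hence
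$$\|W_F-W_{F'}\|_2\ge\Big(1-\frac{\tau^2}2\Big)\frac\tau4-\sqrt2\,\tau^2>\frac1{100}.\qquad∎$$

*Proof of the lower bound of Theorem 3.* Take the largest $k\le n-3$ with $C_04^k/k\le G$, for a large constant $C_0$. As in Appendix B.3, $\kappa^2=4^k=\Omega(h_u)$. For the unitaries of Lemma 10, put
$$U_F=e^{i\alpha R(W_F)}\otimes I\in\mathcal U_G,\qquad\alpha=500\epsilon\le1/2.$$
Since $R(W_F)$ is traceless,
$$\frac1d\operatorname{tr}(U_F^\dagger U_{F'})=1-\frac12\sin^2\alpha\,\|W_F-W_{F'}\|_2^2\in[0,1].$$
By (A2), $d_{\rm avg}(U_F,U_{F'})^2\ge\frac25\cdot10^{-4}\sin^2\alpha>(2\epsilon)^2$ whenever $F\ne F'$. A learner therefore identifies $F$.

The operators $R(W_F)$ lie in a linear space of dimension $64\kappa^2$, and there are at least $e^{\kappa^2/16}$ of them. Lemma 5 gives $\Omega(\kappa^2/\alpha)=\Omega(h_u/\epsilon)$ queries. Together with Lemma 6, this completes the proof of Theorem 3. ∎
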